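# Beyond One Epoch: When Is Signed Logarithmic Smoothing a Trust Region?

Claude

*Autonomous unpublished manuscript*

## Abstract

KRAFT replaces the clipped per-token surrogate of GRPO by a signed logarithm of the importance ratio times the advantage. This surrogate is concave on successful responses and convex on failed ones. *Does it keep the response distribution near the behavior policy when it is optimized to convergence?* We answer this question for binary rewards, tabular policies and the expected objective. The two branches balance at one prefix value, which we call the value floor. Consider long responses in which no single token is decisive. If the success probability $p$ lies above the floor, training solves the prompt and the sequence-level log ratio has an explicit limit law that is bounded above. Otherwise the trained policy becomes singular to the behavior policy, as does every maximizer of the clipped objective. For smoothing level $\beta$ and every group size of at least three, the first case occurs exactly when $(\beta-1)(2p-1)>0$. The empirically chosen value $\beta=1$ is therefore critical for every prompt. On a task whose tokens move the value by $1/n$, clipping costs KL divergence $\Omega(n)$, while KRAFT costs $\Theta(1)$, $\Theta(\log n)$, $\Theta(n^{1/3})$ or $\Theta(n)$. We determine all cases and find that only $\beta=1$ is sublinear at every difficulty.

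## 1 Introduction

PPO [2] clips importance ratios so that rollouts can be reused without moving the policy far from the one that produced them. GRPO [3] applies the same device to every token of a response. Yun et al. [1] recently replaced it by signed logarithmic smoothing (Signed LS),
$$\psi_\beta(z)=\operatorname{sgn}(z)\,\beta^{-1}\log(1+\beta|z|),$$
evaluated at the product of the token ratio $\rho$ and the advantage $A$. Their method, KRAFT, uses $\beta=1$ for language models and tends to have lower KL divergence and higher entropy than GRPO. Their theory covers value estimation and the update at $\rho=1$, where for binary rewards KRAFT is in expectation GRPO with a shorter step. They leave both multi-epoch reuse and the lower KL as open directions.

Away from $\rho=1$, the sign matters. The concave branch resists changes in the ratios, and the convex branch rewards them. The same prefix occurs in successful and failed responses, so the two effects compete at every position. This leads to our question:

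*If KRAFT is run to convergence against a fixed behavior policy, what stops the response distribution from drifting away as responses grow longer?*

The concave branch wins exactly at prefixes whose success probability exceeds a floor $v_*$. Just above the floor the net resistance is weak, so the trained policy strongly favors tokens that raise the value. When individual tokens have small effects, this keeps a response that starts above the floor from reaching it.

**Contributions.**

- **The value $\beta=1$ is critical.** A prompt with success probability $p$ starts above the floor if and only if $(\beta-1)(2p-1)>0$. At $\beta=1$, every prompt starts on the floor (Proposition 1).
- **A dichotomy for long responses.** Above the floor, the sequence-level log ratio converges to a reflected and shifted inverse Gaussian law that depends on the task only through $p$. At or below the floor, and always under clipping, the total variation distance tends to one (Theorem 2).
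- **A complete phase diagram.** On a ladder task we find the order of the KL divergence for all $\beta$ and $p$, with exact constants in the bounded and logarithmic cases (Theorem 3).
- **Trust regions at every difficulty.** At $\beta=1$, any fixed discount on the negative terms places all prompts above the floor. If the logarithm is applied to the ratio alone, the same discount gives a sharp length-free bound on every task. Smoothing the product has no such bound when $p\ne1/2$ (Theorem 4).

## 2 Preliminaries

**Notations.** We fix one prompt. A *task* consists of a finite vocabulary, a length $L$, an autoregressive behavior policy $\mu$ and a verifier $R(y)\in\{0,1\}$. Shorter responses are padded. All policies are supported on tokens of positive $\mu$-probability. We write $J(\pi)=\mathbb E_\pi R$ and assume $p:=J(\mu)\in(0,1)$.

The value of a prefix $s$ is $V(s)=\mathbb E_\mu[R\mid s]$. Along a response, the value $V_\ell$ of the first $\ell$ tokens is a $\mu$-martingale from $p$ to $R$. The token ratio is $\rho(a|s)=\pi(a|s)/\mu(a|s)$, and the sequence ratio is $W=\pi(y)/\mu(y)$. KL and TV refer to distributions of complete responses.

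**The Expected Objective.** A group has $G\ge3$ independent responses from $\mu$. It contains $k$ successes with probability $P_k=\binom Gk p^k(1-p)^{G-k}$. We standardize rewards using the variance with divisor $G$, as in [1, Appendix A.4]. For $0<k<G$, a success then has advantage $u_k=\sqrt{(G-k)/k}$ and a failure has advantage $-1/u_k$. Other groups contribute zero.

Average a per-token surrogate $\phi(\rho,A)$ over the group and the $L$ positions. Given its reward, a response is independent of its advantage. The expected objective is therefore
$$\mathcal J(\pi)=\frac1L\sum_s\mu(s)\sum_a\mu(a|s)\,f\big(V(sa),\rho(a|s)\big),\qquad f(q,\rho)=qf_+(\rho)-(1-q)f_-(\rho),$$
where $\mu(s)$ is the probability of the prefix $s$ and
$$f_+(\rho)=\sum_{k=1}^{G-1}\frac{kP_k}{Gp}\,\phi(\rho,u_k),\qquad f_-(\rho)=-\sum_{k=1}^{G-1}\frac{(G-k)P_k}{G(1-p)}\,\phi(\rho,-1/u_k).$$
We omit the explicit KL penalty in order to isolate the effect of the surrogate.

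**Surrogates.** *Clipping* is $\phi=\min\{\rho A,\operatorname{clip}(\rho,1-\varepsilon,1+\varepsilon)A\}$ with $0<\varepsilon<1$. The two *logarithmic surrogates* of [1] are Signed LS, $\phi=\psi_\beta(\rho A)$, and Ratio-only LS, $\phi=A\psi_\beta(\rho)$. In both, we allow the terms with $A<0$ to be multiplied by a discount $\kappa\in(0,1]$. KRAFT is Signed LS with $\kappa=1$.

With $\omega_k=P_k\sqrt{k(G-k)}/G$, Signed LS has
$$f_+'(\rho)=\frac1p\sum_k\frac{\omega_k}{1+\beta u_k\rho},\qquad f_-'(\rho)=\frac\kappa{1-p}\sum_k\frac{\omega_k}{1+\beta\rho/u_k}.\tag{1}$$
For Ratio-only LS, the denominators in both sums are $1+\beta\rho$.

**Multi-Epoch Training.** Let $F=\partial_\rho f$. We optimize a logarithmic surrogate by entropic mirror ascent, the tabular form of natural policy gradient [4]:
$$\pi_0=\mu,\qquad \pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big\{\eta F\big(V(sa),\rho_t(a|s)\big)\big\},\qquad 0<\eta\le2/\sqrt G.\tag{2}$$
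The behavior policy is never refreshed. A *trained policy* is any limit point of $(\pi_t)$. The clipped objective is concave, and for it a trained policy is any maximizer of $\mathcal J$.

## 3 Beyond One Epoch: The Value Floor

For a logarithmic surrogate, put $w=f_+'+f_-'$, so that $F(q,\rho)=qw(\rho)-f_-'(\rho)$. Define the *value floor* and the *gain* by
$$v_*=\frac{f_-''(1)}{f_+''(1)+f_-''(1)}\in(0,1),\qquad\gamma=-\frac{w(1)}{w'(1)}.$$
Since $w$ is a positive combination of functions $1/(1+b\rho)$ with $b>0$, we have $\gamma>1$. The curvature at unit ratio is
$$\partial_\rho F(q,1)=-\frac{w(1)}\gamma\,(q-v_*).\tag{3}$$

**Proposition 1** (Location of the floor)**.** *For KRAFT,*
$$\operatorname{sgn}(p-v_*)=\operatorname{sgn}\big[(\beta-1)(2p-1)\big].$$
*For Signed LS with $\beta=1$, and for Ratio-only LS with any $\beta$, we have $v_*=\kappa p/(1-p+\kappa p)$.*

Using divisor $G-1$ in the group variance rescales the advantages and moves the critical value to $\beta=\sqrt{G/(G-1)}$. Two constants will recur, the second defined when $p>v_*$:
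$$c_\gamma=\frac{\gamma^2}{2\gamma-1},\qquad\Lambda=\log\frac{1-v_*}{p-v_*}.$$
In the second case of Proposition 1 with $\kappa<1$, we get $\Lambda=\log\frac1{(1-\kappa)p}$.

**Why the floor repels.** This paragraph is intuition and is not used in the proofs. Let $X=V-v_*>0$. By (3), a token that changes the value by a small amount $\xi$ settles at $\rho\approx1+\gamma\xi/X$. Under the trained policy, $X$ then has drift $\gamma/X$ per unit of variance. This describes a Bessel process of dimension $2\gamma+1>3$, which never reaches zero [5].

## 4 Theoretical Analysis

We first show that training solves the prompt on either side of the floor. We then measure how far the policy moves in doing so. The surrogate, $G$, $\eta$ and $p$ are fixed throughout. All proofs are in Appendix A.

### 4.1 Improvement at Every Epoch

**Theorem 1** (Improvement)**.** *For every task and logarithmic surrogate, $J(\pi_t)\ge p$ for all $t$, and every trained policy has $J(\pi)=1$.*

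By data processing, any policy with $J(\pi)=1$ has $\mathrm{KL}(\pi\|\mu)\ge\log(1/p)$. The question is how much more the surrogate spends.

### 4.2 A Dichotomy for Long Responses

Call a nonterminal prefix $s$ *$\Delta$-fine* if $|V(sa)-V(s)|\le\Delta$ for every token $a$.

**Assumption 1** (Diffuse credit)**.** *We are given a sequence of tasks with success probability $p$ and numbers $\Delta\to0$. The $\mu$-probability that a response has a nonterminal prefix that is not $\Delta$-fine tends to zero.*

One example is the majority of an odd number $L\to\infty$ of fair bits. Apart from Assumption 1, the vocabularies, token probabilities and verifiers are arbitrary.

**Theorem 2** (Trust region or singularity)**.** *Suppose Assumption 1 holds, and choose a trained policy $\pi$ for each task.*

*(a) For a logarithmic surrogate with $p>v_*$, under $\pi$,*
$$\log W\ \Longrightarrow\ \gamma\Lambda-\frac{\gamma(\gamma-1)}2\,T,$$
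*where $T$ is the time at which a standard Brownian motion with drift $\gamma-\frac12$ first reaches $\Lambda$. The limit has mean $c_\gamma\Lambda$, and $\pi(W\le e^{\gamma\Lambda})\to1$.*

*(b) For a logarithmic surrogate with $p\le v_*$, and for clipping, $\mathrm{TV}(\pi,\mu)\to1$. In particular, $\mathrm{KL}(\pi\|\mu)\to\infty$.*

In case (a), every set of responses $E$ satisfies $\pi(E)\le e^{\gamma\Lambda}\mu(E)+o(1)$, so rare behavior stays rare. In case (b), the trained policy concentrates on responses that $\mu$ almost never produces.

By Proposition 1, no choice of $\beta$ puts KRAFT in case (a) for both easy and hard prompts. Taking $\beta=1$ and any $\kappa<1$ does.

### 4.3 The Phase Diagram

Theorem 2 does not distinguish $\beta=1$ from clipping. Their rates of divergence do.

**Setup.** In the *ladder task*, $np$ is an integer and a counter starts at $np$. The first $L-1$ tokens are fair signs under $\mu$. Each is added to the counter until the counter reaches $0$ or $n$, where it freezes. The last token is an answer, which $\mu$ gets right with probability equal to the counter divided by $n$. Each active token thus changes the value by $\pm1/n$. Assumption 1 holds when $n\to\infty$ and $L/n^2\to\infty$.

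For a logarithmic surrogate, let $K_n=\lim_{L\to\infty}\mathrm{KL}(\pi\|\mu)$. Since the signs are uniform under $\mu$, this is also the limiting entropy lost in training.

**Theorem 3** (KL and entropy cost)**.** *For a logarithmic surrogate, $K_n\to c_\gamma\Lambda$ if $p>v_*$, and $K_n=\Theta(n)$ if $p<v_*$. For KRAFT, the behavior of $K_n$ in all cases is as follows.*

| | $p<1/2$ | $p=1/2$ | $p>1/2$ |
|---|---|---|---|
| $\beta<1$ | $\to c_\gamma\Lambda$ | $\sim c_\gamma\log n$ | $\Theta(n)$ |
| $\beta=1$ | $\sim\frac23c_\gamma\log n$ | $\sim c_\gamma\log n$ | $\Theta(n^{1/3})$ |
| $\beta>1$ | $\Theta(n)$ | $\sim c_\gamma\log n$ | $\to c_\gamma\Lambda$ |

*Under clipping with $L>n$, every trained policy has $\mathrm{KL}(\pi\|\mu)\ge\frac12\varepsilon^2\min\{p,1-p\}\,n$.*

So $\beta=1$ is the only smoothing level whose cost is $o(n)$ at every difficulty.

For a numerical example, take $G=4$, $\beta=1$ and $p=1/2$, which gives $\gamma\approx2.08$. KRAFT costs about $1.37\log n$ nats. With $\kappa=1/2$, the cost converges to about $1.90$ nats, against the unavoidable $\log2\approx0.69$.

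### 4.4 Tasks with Decisive Tokens

Without Assumption 1, one token can jump across the floor. Whether training removes such tokens depends on where the logarithm is applied.

**Theorem 4** (Arbitrary tasks)**.**

*(a) For Ratio-only LS with $\kappa<1$, every trained policy on every task satisfies*
$$J(\pi)=1\qquad\text{and}\qquad\max_y\frac{\pi(y)}{\mu(y)}\le\Big(\frac1{(1-\kappa)p}\Big)^{1+1/\beta}.$$
*The right-hand side cannot be reduced.*

*(b) For Signed LS with $p\ne1/2$ and any $\beta$ and $\kappa$, $\mathrm{KL}(\pi\|\mu)$ is unbounded over tasks with success probability $p$.*

Yun et al. obtain better estimation bounds by smoothing the product than by shrinking the ratio alone. For worst-case drift, the preference is reversed.

## 5 Related Work

**Logarithmic Smoothing.** Sakhi et al. [6] developed logarithmic smoothing for pessimistic off-policy learning. The signed map, KRAFT and Ratio-only LS are due to Yun et al. [1]. Their comparison of updates uses $F(\cdot,1)$ only, whereas the floor is determined by $\partial_\rho F(\cdot,1)$.

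**Negative Advantages Off Policy.** The closest earlier result is by Arnal et al. [7]. They characterize the limit of off-policy REINFORCE over a finite set of responses and show that its support collapses once the baseline reaches the behavior value. Our floor plays the role of their baseline, and the thresholded solution behind Theorem 4(a) resembles their limit policy. Sakhi et al. [8] find three regimes, set by advantage normalization, for ratio-free objectives. Both analyses treat a response as one action. Here the advantages are centered, the threshold arises from curvature, and the transition concerns how token-level changes accumulate.

Treating negative samples differently is an established remedy [7, 9, 10], and we do not claim the idea of the discount. To our knowledge, the critical value, the dichotomy, the rates and the length-free bounds above are new.

**Trust Regions for Long Responses.** Li et al. [11] and Qi et al. [12] bound the error of token-level surrogates in terms of divergences that the algorithm must then control. Xie et al. [13] observe large summed log ratios even when individual ratios stay close to one. Huang et al. [14] analyze batch reuse for PPO-type methods with explicit KL penalties. Theorems 2(a) and 4(a) obtain sequence-level control from a token-level surrogate with no penalty or mask.

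**Tools.** The law in Theorem 2(a) is the one suggested by the classical change of measure for Bessel processes [5, Chapter XI]. Part (b) uses the Hellinger-process method [15]. The ascent argument in Lemma A.1 is the standard one for relative smoothness [16].

## 6 Conclusion

The convex branch of Signed LS creates a value floor. Under diffuse credit, the position of a prompt relative to that floor decides whether prolonged reuse stays near the behavior policy. The value $\beta=1$ places every prompt exactly on the floor, and a discount on negative terms lifts every prompt above it.

These results concern the expected objective, tabular policies, a constant length normalizer and training to convergence. They exhibit a mechanism by which KRAFT loses less entropy than clipping. They do not show that it operates in the experiments of [1], which use shared parameters and few steps per batch. Finite batches and function approximation remain open.

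## A Proofs and Technical Details

### A.1 Setup and Auxiliary Results

Training acts separately at each prefix. At a prefix $s$, write
$$\mu_a=\mu(a|s),\quad Q_a=V(sa),\quad\xi_a=Q_a-V(s),\quad x_a=\rho_a-1,\quad X=V(s)-v_*.$$
Both $\xi$ and $x$ have mean zero under $\mu(\cdot|s)$, whose $L^2$ norm is $\|\cdot\|$. Constants $c,C>0$ may depend on the surrogate, $G$ and $p$, but not otherwise on the task.

**Proof of Proposition 1.** Let $h(b)=b/(1+b)^2=1/(2+b+1/b)$. For KRAFT, (1) and $u_{G-k}=1/u_k$ give
$$-\partial_\rho F(p,1)=\sum_{G/2<k<G}(\omega_k-\omega_{G-k})\big[h(\beta u_k)-h(\beta/u_k)\big].$$
The sum is nonempty because $G\ge3$. Since $\omega_k/\omega_{G-k}=(p/(1-p))^{2k-G}$, the first factor has the sign of $2p-1$. The bracket has the sign of $(\beta-1/\beta)(1/u_k-u_k)$, and $u_k<1$. Now apply (3).

In the second case, $h(u)=h(1/u)$ gives $f_+''(1)=-S/p$ and $f_-''(1)=-\kappa S/(1-p)$ for a common $S>0$. The formula for $v_*$ follows. □

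**Lemma A.1** (Training at one prefix)**.** *For a logarithmic surrogate, the following hold.*

*(i) If $Q_a\ge Q_b$, then $\rho_a\ge\rho_b$ at every epoch and in every trained policy.*

*(ii) We have $\pi_{t+1}-\pi_t\to0$. In a trained policy, $F(Q_a,\rho_a)$ is the same for all $a$ with $\rho_a>0$.*

*(iii) Suppose there are two tokens, with $Q_+>Q_-$. The probability of $+$ increases to the first point where $F(Q_+,\rho_+)=F(Q_-,\rho_-)$, or to one if there is no such point.*

*Proof.* We have $h\le1/4$ and $f_\pm'(0)\le\max_ku_k\le\sqrt G$. Hence $\rho|\partial_\rho F(q,\rho)|\le M:=\sqrt G/4$ for $q\in[0,1]$. Since $\eta M\le1/2$ and $w>0$, the map $(q,\rho)\mapsto\rho e^{\eta F(q,\rho)}$ is increasing in both arguments. Induction gives (i).

With two tokens, the same monotonicity makes the new probability of $+$ an increasing function of the old one. It exceeds the old one exactly when $F(Q_+,\rho_+)>F(Q_-,\rho_-)$, which holds initially. This gives (iii).

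For (ii), let $\Phi(\pi)=\sum_a\mu_af(Q_a,\pi_a/\mu_a)$. The function $\Phi+M\sum_a\pi_a\log\pi_a$ is convex. For consecutive iterates $\pi,\pi'$ at this prefix,
$$\Phi(\pi')-\Phi(\pi)\ge\langle\nabla\Phi(\pi),\pi'-\pi\rangle-M\,\mathrm{KL}(\pi'\|\pi)\ge(\eta^{-1}-M)\,\mathrm{KL}(\pi'\|\pi).$$
The second step uses $\eta\langle\nabla\Phi(\pi),\pi'-\pi\rangle=\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')$. Since $\Phi$ is bounded, the steps tend to zero. The update is continuous on the closed simplex, so every limit point is a fixed point. □

**Lemma A.2** (Above the floor)**.** *Fix $d>0$. There are $C_d,\Delta_d>0$ such that, at every $\Delta$-fine prefix with $X\ge d$ and $\Delta\le\Delta_d$, a trained policy satisfies*
$$\max_a|x_a|\le C_d\Delta,\qquad\|x-\gamma\xi/X\|\le C_d\Delta\,\|\xi/X\|.$$

*Proof.* By (3), there are $\delta>0$ and $c_d\in(0,M]$ such that $\rho\,\partial_\rho F(V(s),\rho)\le-c_d$ for $|\log\rho|\le\delta$. Let $a$ and $b$ have the largest and smallest values, and put $D_t=\log(\rho_{t,a}/\rho_{t,b})$. The ratios have mean one, so by Lemma A.1(i) all their logarithms lie in $[-D_t,D_t]$.

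We have $F(Q_a,\rho)=F(V(s),\rho)+\xi_aw(\rho)$ and $0<w\le w(0)$. If $D_t\le\delta$, then (2) gives
$$D_{t+1}\le(1-\eta c_d)D_t+2\eta w(0)\Delta.$$
For small $\Delta$, induction yields $D_t\le2w(0)\Delta/c_d\le\delta$ for all $t$. This proves the first bound, and all limiting ratios are positive.

Taylor expansion now gives
$$F(Q_a,\rho_a)=F(V(s),1)+w(1)\,(\xi_a-Xx_a/\gamma)+O_d(\Delta|x_a|).$$
The left side does not depend on $a$. Subtracting the mean yields $\|\xi-Xx/\gamma\|=O_d(\Delta\|x\|)$. For small $\Delta$ this implies $\|x\|\le2\gamma\|\xi/X\|$, and the second bound follows. □

**Lemma A.3** (Movement near or below the floor)**.** *Let $H=1-\sum_a\mu_a\sqrt{\rho_a}=\frac12\|\sqrt\rho-1\|^2$ for a trained policy. Let $q\le v_*$ for a logarithmic surrogate, and let $q$ be arbitrary for clipping. For small $\Delta$, every $\Delta$-fine prefix satisfies*
$$\|\xi\|^2\le C\big((V(s)-q)^2+\Delta\big)H.$$

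*Proof.* Call a token *near* if $|x_a|\le\sqrt\Delta$. Near tokens have $x_a^2\le9(\sqrt{\rho_a}-1)^2$. All others have $(\sqrt{\rho_a}-1)^2\ge\Delta/9$, so their total mass is at most $18H/\Delta$.

Let $a,b$ be near with $Q_a>Q_b$. For a logarithmic surrogate, Lemma A.1 gives $\rho_a\ge\rho_b$ and
$$(Q_a-Q_b)\,w(\rho_a)=\int_{\rho_b}^{\rho_a}-\partial_\rho F(Q_b,\rho)\,d\rho\le C\big(|V(s)-q|+\sqrt\Delta\big)(x_a-x_b).$$
Here we used (3) and $Q_b-v_*\le|V(s)-q|+\Delta$.

For clipping with $\sqrt\Delta<\varepsilon$, no such pair exists. Indeed, $f(Q,\cdot)$ is linear on $(1-\varepsilon,1+\varepsilon)$ with slope strictly increasing in $Q$, so moving mass from $b$ to $a$ would increase the objective.

Finally, write $\|\xi\|^2=\frac12\sum_{a,b}\mu_a\mu_b(Q_a-Q_b)^2$. Pairs of near tokens contribute at most $C((V(s)-q)^2+\Delta)H$. The other pairs contribute at most $4\Delta^2\cdot18H/\Delta$. □

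### A.2 Proofs of Main Results

**Proof of Theorem 1.** By Lemma A.1(i) and Chebyshev's association inequality, $\sum_a\mu_a\rho_aQ_a\ge V(s)$. Thus $V_\ell$ is a submartingale under $\pi_t$, and $J(\pi_t)\ge p$.

For a trained policy, suppose that $V(s)>0$, $Q_b=0$ and $\rho_b>0$. Choose $a$ with $Q_a>0$. Then $\rho_a\ge\rho_b$. Since $f_-'$ decreases,
$$F(Q_a,\rho_a)>-f_-'(\rho_a)\ge-f_-'(\rho_b)=F(Q_b,\rho_b),$$
which contradicts Lemma A.1(ii). The value therefore stays positive under $\pi$, and $V_L=1$. □

**Proof of Theorem 2(a).** We construct approximate martingales and read off the characteristic function of $\log W$.

Let $X_\ell=V_\ell-v_*$, and let $W_\ell$ be the product of the first $\ell$ ratios. Fix $0<d<X_0$. Let $\tau$ be the first $\ell$ at which $\ell=L$, or $X_\ell<d$, or the prefix is not $\Delta$-fine. For small $\Delta$, we have $X_\ell\ge d/2$ for all $\ell\le\tau$. In particular, $\tau=L$ implies $V_L=1$. Constants in this proof may depend on $d$ and on the complex numbers $z,\zeta$ below.

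At a prefix before $\tau$, put $\sigma=\|\xi/X\|$. Lemma A.2 and a second-order expansion give
$$\sum_a\pi_a\,\rho_a^z\,(1+\xi_a/X)^{-\zeta}=\sum_a\mu_a(1+x_a)^{1+z}(1+\xi_a/X)^{-\zeta}=1+\tfrac12\sigma^2\mathcal P(z,\zeta)+O(\Delta\sigma^2),\tag{4}$$
where
$$\mathcal P(z,\zeta)=\gamma^2z(1+z)-2\gamma\zeta(1+z)+\zeta(\zeta+1).$$

*Total variance.* Taking $(z,\zeta)=(0,-1)$ shows that the $\pi$-drift of $V_\ell$ is $X(\gamma+O(\Delta))\sigma^2\ge d\sigma^2$. Hence
$$\mathbb E_\pi\sum_{\ell<\tau}\sigma_\ell^2\le1/d.\tag{5}$$

*Prefixes that are not fine.* The KL divergence at a prefix before $\tau$ is at most $\|x\|^2\le C\sigma^2$. By (5) and the chain rule, the laws of the stopped prefix under $\pi$ and $\mu$ have KL divergence at most $C$. Let $E$ be the event that the stopped prefix is nonterminal and not $\Delta$-fine. Data processing gives $\pi(E)\log(1/\mu(E))\le C+\log2$. Since $\mu(E)\to0$, also $\pi(E)\to0$.

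*Approximate martingales.* Suppose $\operatorname{Re}z=0$ and $\mathcal P(z,\zeta)=0$. The process $Z_\ell=W_\ell^z(X_\ell/X_0)^{-\zeta}$ is bounded up to time $\tau$. By (4) and (5),
$$\mathbb E_\pi Z_\tau=1+O(\Delta).\tag{6}$$
Apply this with $(z,\zeta)=(0,2\gamma-1)$. Markov's inequality and $\pi(E)\to0$ give
$$\pi(\tau<L)\le(d/X_0)^{2\gamma-1}+o(1).$$

*The limit.* Let $m=\gamma-\frac12$. Then $\mathcal P=(\zeta-m-\gamma z)^2-m^2-\gamma(\gamma-1)z$. For imaginary $z$, choose the root
$$\zeta=\gamma z+m-\sqrt{m^2+\gamma(\gamma-1)z}$$
with the principal square root. It has $\operatorname{Re}\zeta\le0$. Since $X_\tau/X_0\le e^\Lambda$, the variable $e^{\zeta\Lambda}Z_\tau$ has modulus at most one. It equals $W^z$ when $\tau=L$. By (6),
$$\big|\mathbb E_\pi W^z-e^{\zeta\Lambda}\big|\le2(d/X_0)^{2\gamma-1}+o(1).$$
As $d$ is arbitrary, $\mathbb E_\pi W^z\to e^{\zeta\Lambda}$.

The Brownian first-passage formula is $\mathbb Ee^{-\lambda T}=\exp\{\Lambda(m-\sqrt{m^2+2\lambda})\}$ for $\operatorname{Re}\lambda\ge0$. With $\lambda=\gamma(\gamma-1)z/2$, it identifies $e^{\zeta\Lambda}$ as the characteristic function of the stated limit. The remaining claims follow from $\mathbb ET=\Lambda/m$ and $T>0$. □

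**Proof of Theorem 2(b).** Let $S_\ell$ be the sum of $H$ over the prefixes of length less than $\ell$. Apply Lemma A.3 with $q=V_0$. Under $\mu$, the process
$$\big((V_\ell-V_0)^2+\Delta\big)e^{-CS_\ell},$$
stopped at the first prefix that is not $\Delta$-fine, is a supermartingale starting from $\Delta$. Since $V_L\in\{0,1\}$, every fixed $K$ satisfies
$$\mu(S_L\le K)\le\frac{\Delta e^{CK}}{\min\{V_0,1-V_0\}^2}+o(1)\to0.$$
The process $\sqrt{W_\ell}\,e^{S_\ell}$ is also a $\mu$-supermartingale, because $(1-H)e^H\le1$. Therefore
$$1-\mathrm{TV}(\pi,\mu)=\mathbb E_\mu\min\{1,W\}\le\mu(S_L\le K)+e^{-K}.$$
As $K$ is arbitrary, the distance tends to one. □

For a logarithmic surrogate, this proof uses the starting value only through $0<V_0\le v_*$. It thus applies equally to the continuation of any prefix with such a value.

### A.3 Proofs for the Ladder Task

**Clipping.** At an active prefix, write the ratios as $1\pm x$. The objective is concave in $x$ and strictly increasing on $(-\varepsilon,\varepsilon)$. A maximizer has $x\ge\varepsilon$, which costs at least $\varepsilon^2/2$ by Pinsker's inequality. Every response has at least $n\min\{p,1-p\}$ active prefixes.

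**The trained chain.** Now take a logarithmic surrogate, and index the rungs by the level $j=n(V-v_*)$. Let
$$g_j(x)=\frac n{2w(1)}\Big[F\big(V+\tfrac1n,1+x\big)-F\big(V-\tfrac1n,1-x\big)\Big]=e_0(x)-\frac{jx}\gamma\,e_1(x)+n\,e_3(x),\tag{7}$$
where
$$e_0=\frac{w(1+x)+w(1-x)}{2w(1)},\quad e_1=\gamma\,\frac{w(1-x)-w(1+x)}{2xw(1)},\quad e_3=\frac{F(v_*,1+x)-F(v_*,1-x)}{2w(1)}.$$
The functions $e_0,e_1$ are positive and equal $1+O(x^2)$. By (3),
$$e_3(x)=\chi x^3+O(x^5),\qquad\chi=\frac{\partial_\rho^3F(v_*,1)}{6w(1)}.$$

By Lemma A.1(iii), the trained policy steps up with probability $(1+x_j)/2$. Here $x_j$ is the first zero of $g_j$ in $(0,1)$, or $1$ if there is none. Since $g_j$ decreases in $j$, the sequence $x_j$ is nonincreasing.

By Theorem 1, the counter never reaches $0$. The chain runs from $j_0=n(p-v_*)$ to $j_1=n(1-v_*)$ in finite expected time and visits every level between them. The answer token costs at most $\log n$, and only if the counter has not frozen, so its contribution vanishes as $L\to\infty$. If $m_j$ is the expected number of visits to the active level $j$, then
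$$K_n=\sum_jm_j\,\mathrm{kl}(x_j),\qquad\mathrm{kl}(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\in[x^2/2,\,x^2].$$
For any function $U$ of the level, let $\mathcal DU$ be its one-step drift. Optional stopping gives
$$\sum_jm_j\,\mathcal DU(j)=U(j_1)-U(j_0).\tag{8}$$

**Starting below the floor.** Taking $U(j)=j$ gives $K_n\le\sum_jm_jx_j=n(1-p)$. If $p<v_*$, then (7) is positive on a fixed interval $[0,\bar x]$ for all $j\in[j_0,j_0/2]$. Each of these levels costs at least $\bar x^2/2$. Hence $K_n=\Theta(n)$.

**Upper and lower levels.** From now on, $p\ge v_*$. Put $\nu=1$ if $e_3\equiv0$, and $\nu=n^{1/3}$ otherwise. Fix a large $B$, and let $N$ be the smallest level that is at least $B\nu$.

For $j\ge N$ and $0\le x\le2\gamma/j$, equation (7) reads $g_j(x)=1-jx/\gamma+O(B^{-2})$, uniformly in $n$. Since $\gamma>1$, for large $B$ we get
$$x_j=\big(1+O(B^{-2})\big)\,\gamma/j\ \ge\ 1/j\qquad(j\ge N).\tag{9}$$

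The levels below $N$ cost at most $I=\sum_{j<N}m_jx_j$. To bound $I$, take $U(j)=-N(N-1)/j$ for $j\ge N-1$ and $U(j)=j-2N+1$ for $j\le N$. These definitions agree at $N-1$ and $N$. The drift is $x_j$ below $N$. For $j\ge N$, it is
$$N(N-1)\,\frac{jx_j-1}{j(j^2-1)}\ge0.$$
Thus (8) gives $I\le-U(j_0)$. For large $n$, this means
$$I\le N^2/j_0\to0\quad\text{if }p>v_*,\qquad I\le2N\quad\text{if }p=v_*.\tag{10}$$

For the upper levels, take $U(j)=\log j$ for $j\ge N-1$, extended affinely below with slope $\log\frac N{N-1}\le2/N$. For $j\ge N$, (9) gives
$$\mathcal DU(j)=\big(1+O(B^{-2})\big)\frac{\gamma-\frac12}{j^2},\qquad\mathrm{kl}(x_j)=\big(1+O(B^{-2})\big)\frac{\gamma^2}{2j^2}.$$
By (8),
$$\sum_{j\ge N}m_j\,\mathrm{kl}(x_j)=\big(1+O(B^{-2})\big)\,c_\gamma\,\big[U(j_1)-U(j_0)+O(I/N)\big].\tag{11}$$

If $p>v_*$, the bracket tends to $\Lambda$ and the cost of the lower levels vanishes. Letting $n\to\infty$ and then $B\to\infty$ proves $K_n\to c_\gamma\Lambda$.

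If $p=v_*$, then $j_0=0$, the levels are integers, and the bracket is $\log(n/N)+O(1)$. Three such cases remain for KRAFT.

**The case $p=1/2$.** Here $\omega_k=\omega_{G-k}$, so $F(1/2,\cdot)\equiv0$ and $e_3\equiv0$. Thus $N$ is bounded, and (10) and (11) give $K_n\sim c_\gamma\log n$.

**The case $\beta=1$, $p>1/2$.** At $\beta=1$, differentiating (1) gives
$$\partial_\rho^3F(p,1)=6\sum_{G/2<k<G}(\omega_k-\omega_{G-k})\frac{u_k(1-u_k^2)}{(1+u_k)^4}.$$
So $\chi$ has the sign of $2p-1$, and here $\chi>0$. Equations (10) and (11) give $K_n=O(n^{1/3})$.

For the lower bound, let $0\le j\le bn^{1/3}$ and put $r=n^{1/3}x$. On a fixed interval $0\le x\le\bar x$,
$$g_j(x)\ge\tfrac12-2br+\tfrac12\chi r^3.$$
This is positive for all $r\ge0$ when $b>0$ is small. Each of these levels therefore costs at least $\bar x^2/2$, and $K_n=\Theta(n^{1/3})$.

**The case $\beta=1$, $p<1/2$.** Now $\chi<0$. By (11), it suffices to show that the lower levels cost $O(1)$ for fixed $B$. Constants in this paragraph may depend on $B$.

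Put $r_j=1+\max\{-j,0\}/N$. On a fixed interval $[0,\bar x]$,
$$g_j(x)\le2+2Nr_jx-cN^3x^3.$$
The right side is negative at $x=C_1r_j/N$ for a large constant $C_1$. Either this point lies in $[0,\bar x]$ and bounds $x_j$, or $x_j\le1\le C_1r_j/(N\bar x)$. In both cases, $x_j\le Cr_j/N$.

Let $\lambda=1+1/N$. Take $U(j)=\lambda^{-j}+j/N$ for $j\le0$ and $U(j)=1$ for $j\ge0$. Since $U(-1)=1$, the drift vanishes for $j\ge0$. For $j<0$, we have $x_j\ge x_N\ge1/N$, so
$$\mathcal DU(j)=\frac{x_j}N-\lambda^{-j}\,\frac{x_j(\lambda+1)-1/N}{2\lambda N}\le\frac{x_j}N-\frac{\lambda^{-j}x_j}{2N}.$$
Equation (8) yields $\sum_{j<0}m_jx_j\lambda^{-j}\le2I$. Since $r_j\le\lambda^{-j}$ for $j<0$,
$$\sum_{j<N}m_j\,\mathrm{kl}(x_j)\le\frac CN\sum_{j<N}m_jx_jr_j\le\frac{3CI}N=O(1).$$
Hence $K_n\sim\frac23c_\gamma\log n$. Together with Proposition 1, this proves Theorem 3. □

### A.4 Proofs for Arbitrary Tasks

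**Proof of Theorem 4(a).** For Ratio-only LS,
$$F(q,\rho)=w(0)\,\frac{q-v_*}{1+\beta\rho},\qquad\gamma=1+1/\beta.$$
Consider a prefix with $X>0$, and put $X_a=Q_a-v_*$. By Lemma A.1(ii), every limit point has $X_a=\lambda(1+\beta\rho_a)$ on its support for some $\lambda$. A token of largest value has $X_a>0$ and $\rho_a\ge1$, so $\lambda>0$.

The support determines $\lambda$ through $\sum_a\mu_a\rho_a=1$. There are thus finitely many limit points. Since the steps tend to zero, the iterates at this prefix converge.

If $\rho_a=0$ in the limit, then $X_a\le\lambda$. Otherwise its multiplier in (2) would tend to $e^{\eta w(0)(X_a-\lambda)}>1$, and its probability could not tend to zero. So $X_a\le\lambda(1+\beta\rho_a)$ for every $a$. Averaging gives $X\le\lambda(1+\beta)$.

On the support we have $X_a>0$, and the weighted AM–GM inequality gives
$$\rho_a^{1/\gamma}\le\frac{1+\beta\rho_a}{1+\beta}=\frac{X_a}{\lambda(1+\beta)}\le\frac{X_a}X.$$
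The empty prefix has $X>0$ by Proposition 1. Along every response in the support of $\pi$, these inequalities telescope to $W\le e^{\gamma\Lambda}$, which is the stated bound. It is sharp by Theorem 2(a), because $T$ takes arbitrarily small values with positive probability. □

Here and below, we use that diffuse sequences exist with any starting value in $(0,1)$. One initial token can choose between the two adjacent rungs of a ladder.

**Proof of Theorem 4(b).** If $p\le v_*$, apply Theorem 2(b). Otherwise we construct a task on which the trained policy crosses the floor.

*The next derivative does not vanish.* Since $v_*f_+''(1)=(1-v_*)f_-''(1)$, we have $\partial_\rho^2F(v_*,1)=0$ only if the two numbers $-f_\pm'''(1)/(2f_\pm''(1))$ agree. By (1), these are averages of $\beta u_k/(1+\beta u_k)$ with weights proportional to $\omega_kh(\beta u_k)$ and $\omega_{G-k}h(\beta u_k)$, respectively. For $p\ne1/2$, both the averaged quantity and the ratio of the weights are strictly monotone in $k$. The averages therefore differ.

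*A crossing prefix.* Take two tokens with $\mu_+=\theta$ and $\mu_-=1-\theta$. Write their ratios as $\rho_+=1+(1-\theta)x$ and $\rho_-=1-\theta x$. Then
$$F(v_*,\rho_+)-F(v_*,\rho_-)=\tfrac12\,\partial_\rho^2F(v_*,1)\,(1-2\theta)\,x^2+O(x^3).$$
For one of $\theta\in\{1/3,2/3\}$, this is negative at some $\bar x\in(0,1)$.

Give the tokens values $Q_+=v_*+3\delta$ and $Q_-=v_*-\delta$. For small $\delta>0$, we still have $F(Q_+,\rho_+)<F(Q_-,\rho_-)$ at $\bar x$. By Lemma A.1(iii), the lower token keeps positive probability. The prefix itself has value $v=v_*+(4\theta-1)\delta\in(v_*,p)$.

*The task.* Connect the empty prefix to this one by a finite chain of fair binary steps $\pm\Delta$, whose downward branches descend from $p$ to $v$. Choose $\Delta$ small enough for Lemma A.2 with $d=v-v_*$. End every upward branch with an answer token of the required success probability, followed by padding. The trained policy then reaches the value $v_*-\delta$ with a fixed positive probability.

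Attach there a diffuse sequence of continuations with starting value $v_*-\delta$. This does not affect training at earlier prefixes. By the remark after the proof of Theorem 2(b), the KL divergence of the continuation tends to infinity. By the chain rule, so does $\mathrm{KL}(\pi\|\mu)$. □
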